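# The Price of Transparency in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommender that withholds information can steer experimentation and so benefit later users. Che and Hörner showed that this power is worthless when users have private, uniformly distributed costs and conclusive good news arrives at a known rate. We determine how much of this conclusion survives when the learning technology is arbitrary. The *price of transparency* is the worst-case ratio of the loss under full disclosure to the loss under the best disclosure policy, both measured against full information.

Suppose information can come both from consumption and from outside sources. We show that the price then equals the value of a one-period pooling problem. This holds for every discount function, every finite set of qualities, and every continuous cost distribution whose support reaches zero. With qualities $0$ and $1$, the price is exactly $2$ for every bounded nonincreasing cost density. With uniform costs and qualities $0,\varepsilon,1$, it is exactly $1+1/\varepsilon$.

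With qualities $0$ and $1$, uniform costs, and new information coming only from consumption, the price is exactly $e/(e-1)$ over a fixed horizon. Under exponential discounting it is a constant defined by a differential equation, numerically $1.48$. For uniform costs and qualities $0$ and $1$, the constants are unchanged if the designer can elicit costs and compel consumption, provided she uses no money.

## 1 Introduction

A platform that collects reviews must decide how much of what it knows to pass on. Publishing everything is simple, and it is best for the user who is choosing now. It can be bad for later users, because a product that looks unpromising is seldom tried and therefore slowly evaluated. A platform or regulator that insists on transparency would like to know how much is being given up.

Che and Hörner (2013, 2018) give two answers. When users share a known cost of consumption, a benevolent designer can gain by recommending products that she does not yet know to be good. When costs are private and uniformly distributed, she gains nothing (Propositions 7 and 8 of the 2013 paper). The second answer is derived for one technology, in which conclusive good news arrives at a commonly known Poisson rate. This paper asks how far it can be extended.

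As an exact statement, it does not extend far. Let costs be uniform on $[0,1]$. Suppose one film in a hundred is a studio release, which is good with probability $10^{-2}$ and which critics will evaluate within a day. The other films are good with probability $10^{-6}$ and are evaluated only through viewing. The platform alone knows which kind of film it carries.

If it stays silent until a verdict arrives, a share of about $10^{-4}$ of users watch. Suppose one day of such viewing settles an obscure film. Under transparency the obscure film instead takes about a hundred days, while the studio film still takes one. The undiscounted loss from transparency is then $1.97$ times the loss from silence.

We show that examples of this kind are the worst that can occur. However complicated the learning process and the rival policy, the worst-case ratio is the value of a static problem. Solving that problem, and a dynamic refinement of it, gives the following exact prices.

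| Qualities | Costs | New information comes from | Objective | Price |
|---|---|---|---|---|
| $\{0,1\}$ | any bounded nonincreasing density | consumption and outside sources | any discounting | $2$ |
| $\{0,\varepsilon,1\}$ | uniform | consumption and outside sources | any discounting | $1+1/\varepsilon$ |
| $\{0,1\}$ | uniform | consumption | fixed horizon | $e/(e-1)$ |
| $\{0,1\}$ | uniform | consumption | exponential discounting | $\approx1.48$ |

With Che and Hörner's payoffs and uniform costs, design can thus recover up to half of the loss from transparency, and never more. Once a third quality level is allowed, no bound holds uniformly. These are worst cases over technologies. Our examples give the designer an initial private signal about how quickly the product will be evaluated, which Che and Hörner's model excludes.

Work on incentivized exploration, beginning with Kremer, Mansour and Perry (2014) and Mansour, Slivkins and Syrgkanis (2015), constructs good recommendation policies. Sellke and Slivkins (2020) measure their cost relative to unconstrained algorithms. Koh and Li (2026) compare transparency with information design when tastes differ, using the probability of long-run efficiency as the criterion.

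The closest method is that of Raghavan, Slivkins, Vaughan and Wu (2020). They show that in smoothed linear contextual bandits, the data of the greedy algorithm can simulate any other algorithm at a fixed polylogarithmic slowdown. We borrow the idea of simulating the rival. Our simulation runs at a random, varying speed, and we charge the resulting delay to the rival's own losses. This gives exact constants without a statistical model of the signals, although our rivals, unlike theirs, are subject to incentive constraints.

Other ingredients also have precedents. The reduction of a worst case to a simple family of examples parallels Roughgarden (2003) on selfish routing. The static problem is a concavification in the sense of Kamenica and Gentzkow (2011), and its motive for pooling appears in Rayo and Segal (2010) and Kolotilin, Corrao and Wolitzky (2023). Dividing loss by the rate of learning recalls the information ratio of Russo and Van Roy (2016). The last step to $e/(e-1)$ is a continuous form of the argument of Nemhauser, Wolsey and Fisher (1978).

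## 2 Model

A product of unknown quality $\theta$ is released at date $0$. Quality lies in a finite set $\Theta\subset[0,1]$. Let $\Delta$ be the set of beliefs on $\Theta$. For $\mu\in\Delta$, write $\bar\mu$ for its mean and $\langle v,\mu\rangle=\sum_\theta v(\theta)\mu(\theta)$. When $\Theta=\{0,1\}$, we identify a belief with its mean.

Short-lived users arrive at unit rate. Each knows the date and the designer's policy, and observes only his own message. He receives $\theta-c$ if he consumes and $0$ otherwise. His cost $c$ is private and is drawn independently from a distribution $F$ on $[0,1]$. We assume that $F$ is continuous on $[0,1]$ and that $F(c)>0$ for $c>0$. "Uniform" always means uniform on $[0,1]$.

A user with belief $\mu$ consumes if $c\le\bar\mu$. Put $w(p)=\int(p-c)^+dF(c)$. Relative to knowing $\theta$, a cohort with belief $\mu$ loses
$$R(\mu)=\langle w,\mu\rangle-w(\bar\mu).$$
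The function $R$ is continuous, concave and nonnegative, and it vanishes at point masses. We assume it is not identically zero.

A cohort that acts on belief $\nu$ loses $r_\nu(\theta)=w(\theta)-\int_{[0,\bar\nu]}(\theta-c)\,dF(c)\ge0$ in state $\theta$. Hence
$$\langle r_\nu,\mu\rangle\ge R(\mu),\qquad \langle r_\nu,\nu\rangle=R(\nu). \tag{1}$$

Information is produced by $J$ *sources*. When users hold belief $\nu$, source $j$ runs at rate $a_j(\nu)\ge0$. Each $a_j$ is continuous, and is positive wherever $R$ is positive. Two cases are of main interest.

- **Separate sources:** $a(\nu)=(1,F(\bar\nu))$. One source runs with calendar time and the other with consumption.
- **Common source:** $a(\nu)=\rho+F(\bar\nu)$, with $\rho\ge0$. As in Che and Hörner, free learning at rate $\rho$ is a perfect substitute for consumption.

A *technology* is a probability space carrying $\theta$, together with $\sigma$-fields $(\mathcal F_z)_{z\in\mathbb R^J_+}$ that increase in the coordinatewise order. The field $\mathcal F_z$ is what the designer knows once the cumulative output of the sources is $z$. Signals need not be stationary, independent or conclusive. The field $\mathcal F_0$ may contain a private signal and a hidden randomizing device. The substantive restriction is that information depends on cumulative output, and not on which users consumed.

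The designer commits to a *policy*. We describe it by the random distribution $\pi_t$ of beliefs among date-$t$ users, so messages may be private. Cumulative output is
$$Z_t=\int_0^t\!\int a(\nu)\,\pi_u(d\nu)\,du .$$
Call a process $v$ *nonanticipating* if $(t,\omega)\mapsto v_t\mathbf 1\{Z_t\le z\}$ is $\mathcal B(\mathbb R_+)\otimes\mathcal F_z$-measurable for every $z$.

A policy must meet two requirements. First, it uses only available information: $\int g\,d\pi_t$ is nonanticipating for every bounded Borel $g$, including constants. Second, beliefs obey Bayes' rule: for every $t$ and every bounded Borel map $\nu\mapsto g_\nu\in\mathbb R^\Theta$,
$$\mathbb E\int g_\nu(\theta)\,\pi_t(d\nu)=\mathbb E\int\langle g_\nu,\nu\rangle\,\pi_t(d\nu). \tag{2}$$

The flow, cumulative and discounted losses of a policy are
$$b(t)=\mathbb E\int R\,d\pi_t,\qquad L(T)=\int_0^Tb(t)\,dt,\qquad \mathcal L=\int_0^\infty D(t)b(t)\,dt .$$
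The discount function $D\ge0$ is nonincreasing and integrable, with $D(0+)=1$. Minimizing $\mathcal L$ is the same as maximizing welfare. Since $\mathcal L=\int L(T)\,(-dD)(T)$, a bound that holds for every horizon $T$ holds for every $D$.

The designer's information at date $t$ is
$$\mathcal G_t=\{A:\ A\cap\{Z_t\le z\}\in\mathcal F_z\text{ for all }z\}.$$
A policy is **fully transparent** if at every date $t$ all users hold her posterior $\mu_t=\mathbb P(\theta\in\cdot\mid\mathcal G_t)$. From now on, $Y_s$, $\mathcal G_s$, $\mu_s$, $L^{FT}$ and $\mathcal L^{FT}$ denote the output, information, beliefs and losses of a transparent policy. The symbols $Z_t$, $b$, $L$ and $\mathcal L$ refer to an arbitrary *rival* policy for the same technology.

The **price of transparency** $\Pi$ is the least constant such that $\mathcal L^{FT}\le\Pi\,\mathcal L$ for every technology (including its prior), every transparent policy and every rival. It is infinite if there is no such constant. The definition requires neither existence nor uniqueness of a transparent policy for each technology.

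We first record that transparency does at least as well as the rival once it has the rival's data.

**Lemma 1.** *For all dates $s$ and $t$, $\ \mathbb E\big[R(\mu_s)\mathbf 1\{Z_t\le Y_s\}\big]\le b(t)$.*

All proofs are in the Appendix.

## 3 The Worst Case for Transparency

Let $H_j(\mu)=R(\mu)/a_j(\mu)$, with $H_j(\mu)=0$ when $R(\mu)=0$. This is the loss that a transparent platform with belief $\mu$ incurs while source $j$ produces one unit. A *splitting* of $\nu$ is a finite convex combination $\nu=\sum_i\alpha_i\mu_i$. Define
$$\Gamma=\sup\ \frac{\sum_i\alpha_i\max_j a_j(\nu)H_j(\mu_i)}{R(\nu)}, \tag{3}$$
where the supremum is over all $\nu$ with $R(\nu)>0$ and all their splittings. The trivial splitting shows that $\Gamma\ge1$.

The denominator is the loss from pooling the beliefs $\mu_i$ for one unit of time. The numerator is the loss that transparency incurs in collecting the same data, which takes as long as its slowest source requires. With separate sources, (3) reads
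$$\Gamma=\sup\ \frac1{R(\nu)}\sum_i\alpha_iR(\mu_i)\max\Big\{1,\frac{F(\bar\nu)}{F(\bar\mu_i)}\Big\}, \tag{4}$$
where terms with $R(\mu_i)=0$ are zero.

The next lemma replaces the static bound by a charge that depends on the state and is linear in beliefs.

**Lemma 2.** *Suppose $\Gamma<\infty$ and $\delta>0$. There is a bounded Borel map $\nu\mapsto\ell_\nu\in\mathbb R_+^\Theta$ such that, for all $\nu,\mu\in\Delta$ and all $j$,*
$$\langle\ell_\nu,\mu\rangle\ge a_j(\nu)H_j(\mu),\qquad \langle\ell_\nu,\nu\rangle\le\Gamma R(\nu)+\delta .$$

Linearity matters because the two designers hold different beliefs when they obtain the same data. The expectation of a linear charge does not depend on which of them evaluates it. This allows the static bound to be applied along an entire path.

**Lemma 3.** *Suppose $\Gamma<\infty$. For every date $t$,*
$$\int_0^\infty\mathbb E\big[R(\mu_s)\mathbf 1\{Z_t\not\le Y_s\}\big]\,ds\le\Gamma L(t).$$

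In words, consider everything that transparency loses before it has collected the data that the rival held at date $t$. In expectation, this is at most $\Gamma$ times what the rival had lost by that date.

**Proposition 1.** *For any sources and any discount function,*
$$\Gamma\le\Pi\le\frac{\Gamma}{1-e^{-\Gamma}} .$$
*If one source is calendar time, that is, $a_1\equiv1$, then $\Pi=\Gamma$. In particular, with separate sources the price of transparency is given by (4).*

The lower bound uses only Che and Hörner's "neutral news," in which good and bad news are conclusive and arrive at the same Poisson rate. The new feature is an initial private signal. It tells the designer which source will bring the news and at what rate, and it also moves her belief. The rival keeps this signal secret until the news arrives.

### 3.1 Good-or-bad quality

With two qualities and separate sources, the price is the same across a large class of cost distributions.

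**Proposition 2.** *Let $\Theta=\{0,1\}$ and let sources be separate.*

*(i) If $F$ is concave, then $\Pi\le2$.*

*(ii) If $F(c)/c$ has a finite positive limit as $c\to0$, then $\Pi\ge2$.*

*(iii) $\Pi$ is finite if and only if $\displaystyle\sup_{0<p\le q\le1}\frac{F(q)/q}{F(p)/p}<\infty$.*

*In particular, $\Pi=2$ whenever $F$ has a bounded nonincreasing density.*

Transparency can pay twice for what the rival pays for once. It pays while waiting for outside news about promising products, and again while slowly gathering reviews of unpromising ones. The rival uses the demand generated by the first group to review the second.

Part (iii) shows that some condition on the lower tail of costs is needed. For $F(c)=c^\beta$, the price is at most $2$ when $0<\beta\le1$ and is infinite for every $\beta>1$.

### 3.2 Graded quality

Uniform costs alone do not protect transparency.

**Proposition 3.** *Let costs be uniform and sources separate. Suppose $\Theta$ contains $0$ and $1$, and let $\varepsilon$ be its smallest positive element. Then $\Pi=1+1/\varepsilon$.*

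A small chance of quality $\varepsilon$ creates demand in proportion to $\varepsilon$, but creates loss only in proportion to $\varepsilon^2$. Products that are at best mediocre are therefore a cheap supply of experimentation. The rival spends this supply on products that might be excellent.

### 3.3 Several products

The proof of Proposition 1 uses only (1), the listed properties of $R$, and the assumptions on $a$. It therefore also covers choice among several products with finitely many quality profiles, where each product's demand is a source. Each demand must be continuous in the belief and positive wherever $R$ is. The worst case then includes technologies in which consuming one product is informative about the others.

## 4 A Common Source

The example in the Introduction relies on critics who report only on some films. We now return to Che and Hörner's specification, in which free learning and consumption feed the same source. Let $\Theta=\{0,1\}$ and let costs be uniform. Then $R(p)=p(1-p)/2$, and
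$$H(p)=\frac{p(1-p)}{2(p+\rho)}$$
is concave, so $\Gamma=1$ by Jensen's inequality. No pooling can make data cheaper on average.

Pooling can nevertheless change the order in which products are evaluated. Under transparency, many kinds of product may each be half reviewed, with no verdict on any. A rival can concentrate consumption on one kind after another. The next result gives the exact value of this option.

Let $h$ be the unique bounded positive solution on $[0,\infty)$ of
$$h'(T)=h(T)-\frac{T}{T+h(T)}. \tag{5}$$
Existence and uniqueness are shown in the Appendix. Numerical integration gives $h(0)\approx0.48$, a value that no proof uses.

**Proposition 4.** *Let $\Theta=\{0,1\}$, let costs be uniform, and let there be a common source with $\rho\ge0$.*

*(i) For every discount function, $\Pi\le e/(e-1)$. Equality holds if $\rho=0$ and $D=\mathbf 1_{[0,T]}$, for any $T>0$.*

*(ii) Under exponential discounting at any positive rate, $\Pi\le1+h(0)$. Equality holds if $\rho=0$.*

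With a common source, design therefore recovers at most a fraction $1/e$ of the loss from transparency. Part (i) also shows that the upper bound in Proposition 1 can be attained.

## 5 Elicited Costs

So far the designer has only sent messages. Suppose now that she can ask each user for his cost and then compel or forbid consumption, but cannot use money.

A *mechanism* makes a date-$t$ user who reports $c$ consume with probability $k_t(c)$, which may depend on the designer's information. The consumption rate is $x_t=\int k_t\,dF$. Output $Z$ grows at rate $(1,x_t)$ with separate sources and at rate $\rho+x_t$ with a common source. We require $k$ to be nonanticipating, jointly in $(t,c,\omega)$. The only incentive constraint is truthful reporting:
$$\mathbb E[k_t(c)(\theta-c)]\ge\mathbb E[k_t(c')(\theta-c)]\qquad\text{for all }t,c,c'.$$
The flow loss is $b(t)=\mathbb E\big[w(\theta)-\int k_t(c)(\theta-c)\,dF(c)\big]$. Every policy induces such a mechanism.

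**Proposition 5.** *Let $\Theta=\{0,1\}$ and let costs be uniform. If rivals may be arbitrary mechanisms, the price of transparency with separate sources is still $2$, and Proposition 4 holds unchanged.*

In this case the guarantees do not rest on users' freedom to disobey. They follow from the designer's inability to single out the users for whom experimenting is cheap.

## 6 Appendix

We use two measurability facts about a transparent policy. Nonanticipation gives $\{Y_s\le z\}\in\mathcal F_z$.

First, $\mathcal G_s$ increases with $s$. Indeed, if $s'<s$ and $A\in\mathcal G_{s'}$, then
$$A\cap\{Y_s\le z\}=A\cap\{Y_{s'}\le z\}\cap\{Y_s\le z\}\in\mathcal F_z .$$

Second, suppose that $V(z)$ is $\mathcal F_z$-measurable for each $z$, and that $V(z_n)\to V(z)$ whenever $z_n\downarrow z$. Then
$$V(Y_s)\text{ is }\mathcal G_s\text{-measurable.} \tag{6}$$
To see this, fix $z$. On $\{Y_s\le z\}$, round each coordinate of $Y_s$ up to a multiple of $2^{-n}$ and take the coordinatewise minimum with $z$. The result $Y^n$ takes finitely many values, all at most $z$, each on an event in $\mathcal F_z$. Since $Y^n\downarrow Y_s$, the variable $V(Y_s)\mathbf 1\{Y_s\le z\}$ is a limit of $\mathcal F_z$-measurable variables.

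**Proof of Lemma 1.** Let $r_t=\int r_\nu\,\pi_t(d\nu)$. By (6), the vector $r_t\mathbf 1\{Z_t\le Y_s\}$ is $\mathcal G_s$-measurable. Using (1), the definition of $\mu_s$, the inequality $r_t\ge0$, and (2),
$$\mathbb E[R(\mu_s)\mathbf 1\{Z_t\le Y_s\}]\le\mathbb E[\langle r_t,\mu_s\rangle\mathbf 1\{Z_t\le Y_s\}]=\mathbb E[r_t(\theta)\mathbf 1\{Z_t\le Y_s\}]\le\mathbb E\,r_t(\theta)=b(t).\qquad\square$$

**Proof of Lemma 2.** First let $\nu$ have full support. Since $R$ is concave, nonnegative and not identically zero, $R(\nu)>0$, and so every $a_j(\nu)>0$.

Put $\psi(\mu)=\max_ja_j(\nu)H_j(\mu)$. Every $\mu$ appears with weight $\min_\theta\nu(\theta)$ in some splitting of $\nu$. Hence (3) shows that $\psi$ is bounded, and so all the $H_j$ are bounded by some $\bar H$.

The concave envelope of $\psi$ is finite, and by (3) it is at most $\Gamma R(\nu)$ at $\nu$. It has a supporting hyperplane at the relative interior point $\nu$. This gives a vector $m_\nu$ with $\langle m_\nu,\cdot\rangle\ge\psi$ and $\langle m_\nu,\nu\rangle\le\Gamma R(\nu)$. Evaluating at point masses shows $m_\nu\ge0$.

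Now let $\nu$ be arbitrary. Put $\nu'=(1-\eta)\nu+\eta\nu^0$, where $\nu^0$ has full support and $0<\eta<1$. Since $m_{\nu'}\ge0$, we have $\langle m_{\nu'},\nu\rangle\le\Gamma R(\nu')/(1-\eta)$. Let $\ell$ be $m_{\nu'}$ with $\delta/2$ added to each coordinate. For small $\eta$,
$$\langle\ell,\nu\rangle<\Gamma R(\nu)+\delta,\qquad \bar H\max_j|a_j(\nu)-a_j(\nu')|<\delta/2 .$$
The second inequality implies $\langle\ell,\mu\rangle\ge a_j(\nu)H_j(\mu)$ for all $j$ and $\mu$.

With $\ell$ and $\nu'$ held fixed, both strict inequalities persist on a neighborhood of $\nu$. Finitely many such neighborhoods cover $\Delta$. Assign to each belief the vector of the first neighborhood that contains it. $\square$

**Proof of Lemma 3.** We prove a more general claim. Let $\ell_u\in\mathbb R_+^\Theta$ be a bounded nonanticipating process such that
$$\langle\ell_u,\mu\rangle\ge\dot Z^j_u\,H_j(\mu)\qquad\text{for all }u,j,\mu, \tag{7}$$
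where $\dot Z_u$ is the rival's rate of output. We claim that
$$\int_0^\infty\mathbb E\big[R(\mu_s)\mathbf 1\{Z_t\not\le Y_s\}\big]\,ds\le\mathbb E\int_0^t\ell_u(\theta)\,du. \tag{8}$$
The lemma follows by taking $\ell_u=\int\ell_\nu\,\pi_u(d\nu)$ from Lemma 2. By (2), the right side of (8) is then at most $\Gamma L(t)+\delta t$, and $\delta$ is arbitrary.

To prove (8), define
$$u(s)=\max\{u\le t:Z_u\le Y_s\},\qquad \Lambda_s=\int_0^{u(s)}\ell_u\,du=\int_0^t\ell_u\mathbf 1\{Z_u\le Y_s\}\,du .$$
Thus $u(s)$ is the date up to which the transparent designer can replay the rival's history. By (6), $\Lambda_s$ is $\mathcal G_s$-measurable. Hence so is the coordinatewise limit
$$\lambda_s=\liminf_{n\to\infty}n\big(\Lambda_s-\Lambda_{(s-1/n)^+}\big),$$
which is also jointly measurable in $(s,\omega)$. Each coordinate of $\Lambda$ is nondecreasing in $s$. On every path, therefore, $\lambda_s$ is the derivative of $\Lambda$ at almost every $s$, and
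$$\int_0^\infty\lambda_s(\theta)\,ds\le\int_0^t\ell_u(\theta)\,du. \tag{9}$$

Fix a path and a date $s$ with $Z_t\not\le Y_s$. Then $u(s)<t$. By continuity of $Z$, some source $j$ satisfies $Z^j_{u(s)}=Y^j_s$. For every $s'<s$ we also have $Z^j_{u(s')}\le Y^j_{s'}$. Applying (7) with the fixed belief $\mu_s$ gives
$$\langle\Lambda_s-\Lambda_{s'},\mu_s\rangle\ge H_j(\mu_s)\big(Z^j_{u(s)}-Z^j_{u(s')}\big)\ge H_j(\mu_s)\big(Y^j_s-Y^j_{s'}\big).$$
Divide by $s-s'$ and let $s'\uparrow s$. For almost every $s$ we have $\dot Y_s=a(\mu_s)$, and $H_ja_j=R$. So on every path, for almost every $s$,
$$R(\mu_s)\mathbf 1\{Z_t\not\le Y_s\}\le\langle\lambda_s,\mu_s\rangle .$$
Since $\lambda_s$ is nonnegative and $\mathcal G_s$-measurable, $\mathbb E\langle\lambda_s,\mu_s\rangle=\mathbb E\lambda_s(\theta)$. Tonelli's theorem and (9) now give (8). $\square$

**Proof of Proposition 1.** *Upper bounds.* We may assume $\Gamma<\infty$. Lemmas 1 and 3 give, for all $t$ and $T$,
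$$L^{FT}(T)\le\Gamma L(t)+T\,b(t). \tag{10}$$
Multiply by $e^{\Gamma t/T}/T$. The right side becomes the derivative of $e^{\Gamma t/T}L(t)$ for almost every $t$. Integrating over $t\in[0,T]$ yields
$$L^{FT}(T)\,\frac{e^\Gamma-1}{\Gamma}\le e^\Gamma L(T),$$
so $\Pi\le\Gamma/(1-e^{-\Gamma})$.

If $a_1\equiv1$, then $Z_T^1=T>s=Y^1_s$ for all $s<T$. Lemma 3 with $t=T$ then gives $L^{FT}(T)\le\Gamma L(T)$.

*Lower bound.* Fix a splitting $\nu=\sum_i\alpha_i\mu_i$ with $R(\nu)>0$, and fix $\eta>0$. Let $j(i)$ maximize $a_j(\nu)H_j(\mu_i)$. Draw $i$ with probability $\alpha_i$, and then draw $\theta$ from $\mu_i$. Let $\sigma$ be an independent exponential variable with rate $\eta$, and put $\xi=a_{j(i)}(\nu)\,\sigma$. The field $\mathcal F_z$ reveals $i$, and it reveals $(\xi,\theta)$ on the event $\{z_{j(i)}\ge\xi\}$.

The rival says nothing until $\theta$ is revealed, and then announces it. If uninformed users hold belief $\nu$, the news arrives at date $\sigma$. This date is independent of $\theta$, so that belief is correct. Hence $b(t)=R(\nu)e^{-\eta t}$.

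Under transparency, users hold belief $\mu_i$ until the news arrives. If $R(\mu_i)=0$, there is no loss. Otherwise the news arrives at rate $\eta/M_i$, where $M_i=a_{j(i)}(\nu)/a_{j(i)}(\mu_i)$. The flow loss is thus $\sum_i\alpha_iR(\mu_i)e^{-\eta t/M_i}$, summed over $i$ with $R(\mu_i)>0$.

For each $M>0$, $\eta\int_0^\infty D(t)e^{-\eta t/M}dt\to M$ as $\eta\to\infty$. So $\mathcal L^{FT}/\mathcal L$ converges to $\sum_i\alpha_iR(\mu_i)M_i/R(\nu)$, which is the ratio in (3). $\square$

**Proof of Proposition 2.** By Proposition 1, it suffices to evaluate (4). Here
$$R(p)=\int\min\{p(1-c),\,c(1-p)\}\,dF(c).$$

(i) Fix $q\in(0,1)$. Put $\beta_0=\int_{[0,q]}c\,dF$ and $\beta_1=\int_{(q,1]}(1-c)\,dF$, so that $R(q)=(1-q)\beta_0+q\beta_1$. The affine function
$$g(p)=2\beta_0(1-p)+\beta_1(p+q)$$
satisfies $g(q)=2R(q)$. It is therefore enough to show that $g(p)\ge R(p)\max\{1,F(q)/F(p)\}$ for all $p$.

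For every $p$, we have $R(p)\le(1-p)\beta_0+p\beta_1\le g(p)$. This settles $p\ge q$ and $p=0$. For $0<p<q$,
$$R(p)\le p\beta_1+(1-p)\int_{[0,q]}\min\{p,c\}\,dF(c). \tag{11}$$

We use Khintchine's theorem (Feller, 1971, Section V.9): a distribution on $[0,\infty)$ with a concave distribution function is the law of a product $UV$, where $U$ is uniform on $[0,1]$ and $V\ge0$ is independent of $U$. Apply it to the law of $c$ conditional on $c\le q$. Then $\mathbb EV=2\beta_0/F(q)$ and $\mathbb E\min\{1,p/V\}=F(p)/F(q)$.

An increasing and a decreasing function of $V$ have nonpositive covariance, so
$$\frac1{F(q)}\int_{[0,q]}\min\{p,c\}\,dF\le\mathbb E\big[V\min\{1,p/V\}\big]\le\frac{2\beta_0}{F(q)}\cdot\frac{F(p)}{F(q)} .$$
Concavity also gives $pF(q)/F(p)\le q$. Substituting both bounds into (11),
$$R(p)\frac{F(q)}{F(p)}\le q\beta_1+2\beta_0(1-p)\le g(p).$$

(ii) As $p\to0$, $R(p)\sim w(1)p$. Take the belief $\delta$ with weight $\delta$ and the belief $\delta^3$ with weight $1-\delta$. Their mean is $q\sim\delta^2$. As $\delta\to0$, each of
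$$R(q),\qquad \delta R(\delta),\qquad (1-\delta)R(\delta^3)\frac{F(q)}{F(\delta^3)}$$
is asymptotic to $w(1)\delta^2$. The ratio in (4) tends to $2$.

(iii) Concavity and the formula for $R$ give $2R(\tfrac12)\,p(1-p)\le R(p)\le2p(1-p)$. In deciding whether (4) is finite, we may therefore replace $R(p)$ by $p(1-p)$.

Let $M$ be the supremum in the statement. For $p>0$,
$$p(1-p)\max\{1,F(q)/F(p)\}\le p(1-p)+Mq(1-p).$$
The modified ratio is thus at most $1+M$. Conversely, for $0<p<q<1$, splitting $q$ into $p$ and $1$ gives the modified ratio $pF(q)/(qF(p))$. By continuity, the supremum of these ratios is $M$. $\square$

**Proof of Proposition 3.** With uniform costs, $2R(\mu)$ is the variance of $\mu$. Let $K=1/\varepsilon$, fix a splitting of $\nu$, and put $q=\bar\nu$.

For a belief $\mu$ with mean $p>0$, let $s=\sum_\theta\theta^2\mu(\theta)/p$. Then $\max\{\varepsilon,p\}\le s\le1$ and $2R(\mu)/F(p)=s-p$. If $p=0$, put $s=0$. With $M=\max\{1,Kq\}$, we claim that
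$$q(s-p)\le Kp(s-q)-M(p-q). \tag{12}$$

For fixed $s$, both sides are affine in $p\in[0,s]$, so it is enough to check the endpoints. At $p=0$ the claim is $qs\le Mq$, which holds. At $p=s\ge\varepsilon$ the claim is $(Ks-M)(s-q)\ge0$. This holds because $Ks\ge M$ when $s\ge q$, and $Ks<Kq\le M$ when $s<q$.

Average (12) over the splitting. The last term averages to zero, and $p(s-q)$ averages to $2R(\nu)$. Hence
$$\sum_i\alpha_iR(\mu_i)\frac{F(q)}{F(\bar\mu_i)}\le KR(\nu).$$
Concavity gives $\sum_i\alpha_iR(\mu_i)\le R(\nu)$. Bounding the maximum in (4) by a sum, we obtain $\Gamma\le1+K$.

For the reverse inequality, use two beliefs. The first has weight $\delta$ and puts probability $\delta$ on quality $\varepsilon$. The second has weight $1-\delta$ and puts probability $\delta^3$ on quality $1$. Both put the remaining probability on $0$.

As $\delta\to0$, $q\sim\varepsilon\delta^2$ and $2R(\nu)\sim\varepsilon^2\delta^2$. The two terms of the sum in (4) are asymptotic to $\varepsilon^2\delta^2/2$ and $\varepsilon\delta^2/2$. The ratio tends to $1+K$. $\square$

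**Proof of Proposition 4.** Since $\Gamma=1$, Proposition 1 gives the upper bound in (i), and (10) becomes
$$L^{FT}(T)\le L(t)+T\,b(t). \tag{13}$$

*A family of examples.* Let $\rho=0$. Let $B$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $B'<0$, $B(0)=1$ and $B(\infty)=0$. We show that
$$\Pi\ge\frac{\int A_B(T)\,(-dD)(T)}{\int_0^\infty D(t)B(t)\,dt},\qquad\text{where }A_B(T)=\int_0^\infty\min\{T|B'(u)|,\,B(u)\}\,du. \tag{14}$$

Let the prior be $\gamma\in(0,1)$, and fix $n>0$. At date $0$ the designer sees a signal $S\ge0$ with
$$\mathbb P(S>u\mid\theta=1)=B(u),\qquad\mathbb P(S>u\mid\theta=0)=e^{-nu}.$$
The posteriors given $S=u$ and given $S>u$ are, respectively,
$$p(u)=\frac{\gamma|B'(u)|}{\gamma|B'(u)|+(1-\gamma)ne^{-nu}},\qquad q(u)=\frac{\gamma B(u)}{\gamma B(u)+(1-\gamma)e^{-nu}}.$$
Put $\xi(u)=\int_0^uq(v)\,dv$. The designer learns $\theta$ when cumulative consumption reaches $\xi(S)$, and she learns nothing further before then.

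The rival stays silent until she learns $\theta$, and then announces it. If uninformed users at date $t$ hold belief $q(t)$, the verdict arrives exactly at date $S$, so this belief is correct. Her flow loss is
$$b(t)=\tfrac12\mathbb P(S>t)\,q(t)(1-q(t))\le\tfrac12\gamma B(t).$$

Under transparency the verdict arrives at date $\xi(S)/p(S)$. Therefore
$$2L^{FT}(T)=\mathbb E\big[(1-p(S))\min\{Tp(S),\xi(S)\}\big]=(1-\gamma)\int_0^\infty ne^{-nu}\min\{Tp(u),\xi(u)\}\,du .$$
As $\gamma\to0$, we have $p(u)/\gamma\to|B'(u)|e^{nu}/n$ and
$$\frac{\xi(u)}{\gamma}\to\int_0^uB(v)e^{nv}dv\ \ge\ B(u)\frac{e^{nu}-1}{n}.$$
By Fatou's lemma,
$$\liminf_{\gamma\to0}\frac{2\mathcal L^{FT}}{\gamma}\ge\int\!\!\int_0^\infty\min\{T|B'(u)|,\,(1-e^{-nu})B(u)\}\,du\,(-dD)(T).$$
Letting $n\to\infty$ gives (14) by monotone convergence.

*Fixed horizon.* For $D=\mathbf 1_{[0,T]}$, take $B(u)=e^{-u/T}$. Then $A_B(T)=T$ and $\int_0^TB=T(1-1/e)$. This completes (i).

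*The function $h$.* For $N\ge1$, solve (5) backward from $h_N(N)=1$. The right side of (5) is positive at $h=1$, so $h_N\le1$. It is negative at $h=1/2$ when $T\ge1$, so $h_N\ge1/2$ on $[1,N]$. On $[0,1]$, the inequality $h_N'\le h_N$ gives $h_N\ge1/(2e)$.

Thus $h_N$ exists on $[0,N]$, takes values in $[1/(2e),1]$, and has $|h_N'|\le1$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution on $[0,\infty)$ with the same bounds.

The right side of (5) has derivative at least $1$ with respect to $h$. Two distinct positive solutions therefore diverge exponentially, so only one is bounded.

*Exponential discounting.* Both (13) and (14) are invariant to the unit of time, so take $D(t)=e^{-t}$. Let
$$\tau(T)=\int_0^T\frac{v}{v+h(v)}\,dv,$$
which is an increasing bijection of $[0,\infty)$. By (5),
$$\frac{d}{dT}\log(1+T+h)=\frac{h}{T+h}=1-\tau'.$$
Hence $(1+T+h(T))e^{-T}=(1+h(0))e^{-\tau(T)}$. Also $\tau'+T=(1+T+h)\tau'$. For every measurable $g\ge0$, Tonelli's theorem and a change of variables now give
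$$\begin{aligned}\int_0^\infty e^{-T}\Big[\int_0^{\tau(T)}g+Tg(\tau(T))\Big]dT&=\int_0^\infty e^{-T}g(\tau(T))\,\big(\tau'(T)+T\big)\,dT\\&=(1+h(0))\int_0^\infty e^{-t}g(t)\,dt.\end{aligned} \tag{15}$$
Apply (13) with $t=\tau(T)$, and then (15) with $g=b$. This gives $\mathcal L^{FT}\le(1+h(0))\mathcal L$.

For the lower bound, define $B$ by
$$B(\tau(v))=\exp\Big(-\int_0^v\frac{dy}{y+h(y)}\Big).$$
This $B$ meets the conditions for (14), and $|B'(\tau(v))|=B(\tau(v))/v$ for $v>0$. So the minimum defining $A_B(T)$ equals $B(u)$ for $u\le\tau(T)$, and equals $T|B'(u)|$ afterwards. Hence
$$A_B(T)=\int_0^{\tau(T)}B+TB(\tau(T)).$$
By (15) with $g=B$, the ratio in (14) equals $1+h(0)$. $\square$

**Proof of Proposition 5.** Every policy induces a mechanism, so only the upper bounds need proof. We construct processes that play the roles of $r_t$ in Lemma 1 and $\ell_t$ in (7).

Fix $\rho\ge0$, and let $\varphi(c)=c(1-c)/(2(c+\rho))$, with $\varphi(0)=1/2$ if $\rho=0$. Then $\varphi$ is continuously differentiable on $[0,1]$, and
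$$\varphi\ge H,\qquad\varphi'\ge-\tfrac12,\qquad\varphi(1)=0,\qquad(p+\rho)\varphi(p)=R(p).$$
For $p\in[0,1]$, define
$$r_t(p)=\frac p2-\int_0^1k_t(c)(p-c)\,dc,$$
$$\ell_t(p)=r_t(p)+\int_0^1k_t(c)\big[\varphi(c)-\varphi'(c)(p-c)\big]dc-\varphi(0)p .$$
Both are affine in $p$, so they define vectors in $\mathbb R^\Theta$. Both are bounded and nonanticipating. Moreover $r_t(p)\ge R(p)$ and $\mathbb E\,r_t(\theta)=b(t)$, so the proof of Lemma 1 applies unchanged.

Consider $\ell_t(p)-(\rho+x_t)\varphi(p)$ as a function of $k_t$. The coefficient on $k_t(c)$ is
$$-(p-c)\Big[1+\frac{\varphi(p)-\varphi(c)}{p-c}+\varphi'(c)\Big],$$
and the bracket is nonnegative because $\varphi'\ge-1/2$. The expression is therefore smallest at $k_t(c)=\mathbf 1\{c\le p\}$. There $r_t(p)=R(p)$, $x_t=p$, and the integral in $\ell_t(p)$ equals $\varphi(0)p$, so the minimum is zero. Hence
$$\ell_t(p)\ge(\rho+x_t)H(p)\ge0\qquad\text{for all }p. \tag{16}$$

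Next let $U(c)=\mathbb E[k_t(c)(\theta-c)]$. Truthful reporting makes $U$ convex and Lipschitz, with $U'(c)=-\mathbb E\,k_t(c)$ almost everywhere. Since $\varphi(1)=0$ and $U(0)\le\mathbb E\theta$,
$$\mathbb E\,\ell_t(\theta)=b(t)-\int_0^1(\varphi U)'\,dc-\varphi(0)\mathbb E\theta=b(t)+\varphi(0)\big(U(0)-\mathbb E\theta\big)\le b(t).$$

With a common source, (16) is condition (7). Then (8) and Lemma 1 give (13), from which both upper bounds in Proposition 4 follow as before.

With separate sources, construct $\ell_t$ with $\rho=0$. The process $\ell_t+r_t$ satisfies (7) for both sources, and $\mathbb E[\ell_t(\theta)+r_t(\theta)]\le2b(t)$. Inequality (8) with $t=T$ gives $L^{FT}(T)\le2L(T)$. $\square$
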